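# A Short Proof of a Corrected Convergence Theorem for a Random Semidefinite Programming Algorithm

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short, direct convergence proof for the random projection algorithm of Yuan and Lamperski, for feasible semidefinite programs over a compact convex set. Under their step-size conditions, the distance from the iterates to the optimal set tends to zero almost surely. The iterates converge to a single optimal point if the solution is unique. They also do so if the problem is strictly feasible and the steps satisfy $\sum_t\alpha_t^{1+2/(k+1)}<\infty$, where $k$ is the matrix size. This includes the implemented choice $\alpha_t=1/t$. The original theorem claims convergence to a point without the extra step-size condition, and we show by an example that this claim is false.**

## I. Introduction

Yuan and Lamperski [1] proposed a first-order method for semidefinite programming (SDP) in which each gradient step is followed by a projection onto one random linear constraint. Their Theorem 1 states that, under compactness and strict feasibility, the iterates converge almost surely to an optimal point.

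Random projections have been analyzed in many settings. For example, [2] used them for convex inequalities, [3] combined them with subgradient steps, and [4] treated several sampling schemes through a coupled convergence theorem. The analyses in [3], [4] and the recent work [5] assume a linear error bound: on average, the violation of the sampled constraint is comparable to the distance from the feasible set. For pure feasibility problems, [6] obtains convergence from compactness instead.

The proof in [1] invokes the convergence theorem of [3]. To verify the error bound, it combines a bound for polyhedra, a regularity lemma for intersections [7], and a bound for matrix inequalities [8]. This verification has a gap, and the theorem is false in its stated generality. We therefore do not prove it verbatim. We prove the corrected statement in the abstract, and show that for $k=2$ its threshold on power-law step sizes cannot be improved. For sampling rules that do satisfy the error bound, the same proof needs no extra step-size condition.

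Our proof uses none of the results just listed. It rests on one descent inequality and an elementary sampling estimate, and the only convergence theorem it quotes is the one for supermartingales [9]. Several of its devices are borrowed. Grouping iterations into blocks is as in [4]. The convex combination in Lemma 2 is Robinson's [10]. The truncated Lyapunov function and the closing quasi-Fejér argument are standard in stochastic approximation, and the latter is used in [3]. The extra step-size condition is analogous to the summability condition for penalty methods in [11].

Sections II and III recall the problem and the algorithm. Section IV contains the whole convergence proof. Section V gives the counterexample, and Section VI lists the remaining questions.

### A. Notation

The Euclidean norm and its operator norm are written $\|\cdot\|$. Projection onto a closed convex set $\mathbf C$ is $\Pi_{\mathbf C}$. We set $g^+=\max\{g,0\}$ and $\operatorname{unit}(v)=v/\|v\|$. For nonzero vectors, the triangle inequality gives

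$$\|\operatorname{unit}(v')-\operatorname{unit}(v)\|\le 2\|v'-v\|/\|v\|. \tag{1}$$

The history through iteration $t$ is the sigma-field $\mathcal F_t$. The letter $C$ denotes deterministic constants, which may change between formulas.

## II. Problem Formulation and Motivation

The problem is

$$\min_{x\in\mathbf X_0}\ c^Tx\quad s.t.\quad M(x)\preceq0,\quad Ax=b,\quad Fx\le g. \tag{2}$$

Here $\mathbf X_0\subset\mathbf R^n$ is convex, and $M$ is an affine map into the symmetric $k\times k$ matrices. Let $\mathbf X$ be the feasible set, $\mathbf X^*$ the optimal set, and $c^*$ the optimal value. Define the objective gap and the largest violation by

$$f(x)=c^Tx-c^*,\qquad \nu(x)=\max\Big\{0,\ \lambda_{\max}(M(x)),\ \max_i|(Ax-b)_i|,\ \max_i(Fx-g)_i\Big\}.$$

The linear matrix inequality (LMI) in (2) is equivalent to the family of *cuts* $v^TM(x)v\le0$, indexed by unit vectors $v$.

Let $H_t(x)\ge0$ be the violation at $x$ of the row or cut sampled in iteration $t$. Proposition 2 of [1] asserts the error bound

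$$dist^2(x,\mathbf X)\le\gamma\,\mathbb E[H_t(x)^2\mid\mathcal F_{t-1}],\qquad x\in\mathbf X_0, \tag{3}$$

on the grounds that every unit vector has positive sampling density. However, a small perturbation reaches only part of the sphere. Moreover, even uniform sampling would not give (3). If $M=\operatorname{diag}(s,-1)$ with $s>0$ small, a uniform cut is violated with probability of order $\sqrt s$. Its mean squared violation is then of order $s^{5/2}$ rather than $s^2$. Proposition 1 below accounts for this loss.

## III. The Random Algorithm

We restate Algorithm 1 of [1]. It starts from $x_0=0$ and stores unit vectors $v_1,\dots,v_k$, initialized at random.

**Step-size Parameters:** The steps are positive constants with

$$\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad\sum_t(\alpha_t^2+\beta_t^2)<\infty,\qquad\beta_t/\alpha_t\to\infty. \tag{4}$$

**Gradient Step:** Iteration $t$ begins by computing $z_t=\Pi_{\mathbf X_0}[x_{t-1}-\alpha_tc]$.

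**Constraint Selection:** Next it selects the LMI, a row of $Ax=b$, or a row of $Fx\le g$. Given $\mathcal F_{t-1}$, each choice has probability at least a fixed positive constant. If a row is selected, $x_t$ is the projection of $z_t$ onto its hyperplane or half-space.

**Vector Update:** If the LMI is selected, an index $i$ is drawn with probability proportional to $e^{\lambda_i/\tau}$. Here $\tau>0$ is fixed and $\lambda_i$ is the stored Rayleigh quotient of $v_i$. The vector $v_i$ takes the Oja step [12]

$$\tilde v=v_i-\sum_{l<i}(v_l^Tv_i)v_l,\qquad v_i\leftarrow\operatorname{unit}(\tilde v+\beta_tM(z_t)\tilde v). \tag{5}$$

Then, with a fixed positive probability, it is overwritten as in [1, eq. (14)]:

$$v_i\leftarrow\operatorname{unit}(v_i+\epsilon w). \tag{6}$$

Here $\epsilon\in(0,1)$ is fixed, and $w$ is uniform on the unit sphere and independent of all earlier choices. Finally, $x_t$ is the projection of $z_t$ onto the cut of $v_i$.

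For definiteness, a vanishing $\tilde v$ is replaced by a unit vector orthogonal to $v_1,\dots,v_{i-1}$, and $\operatorname{unit}(0)$ is any fixed unit vector.

## IV. Convergence

The first assumption below holds throughout this section. The second is used only where stated.

**Compactness:** $\mathbf X_0$ is compact and $\mathbf X^*\ne\emptyset$.

**Strict Feasibility:** Slater's condition holds in its usual form [13]: some $\bar x$ in the relative interior of $\mathbf X_0$ satisfies $A\bar x=b$, $F\bar x<g$ and $M(\bar x)\prec0$.

Fix $K>0$ that bounds $\|M\|$ and $\nu$ on $\mathbf X_0$ and is a Lipschitz constant for all rows and cuts. Let $R_t$ be the event that iteration $t$ selects the LMI, draws $i=1$, and applies (6). The Rayleigh quotients are bounded. Hence there is $p>0$ such that, given $\mathcal F_{t-1}$, the event $R_t$ and the selection of any given row each have probability at least $p$.

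The first lemma shows that a bounded number of perturbations can steer $v_1$ in any direction.

*Lemma 1:* Let $N=\lceil5/\epsilon\rceil$. There are constants $t_0$ and $\eta_0>0$ with the following property. Let $t\ge t_0$, and let the unit vector $e$ and the radius $\rho\in(0,1]$ be $\mathcal F_t$-measurable. Given $\mathcal F_t$, with probability at least $\eta_0\rho^{k-1}$, iteration $t+N$ uses the cut of a vector within $\rho$ of $e$ or $-e$.

*Proof:* First consider one perturbation of a unit vector $v$ with $\|v-e\|\le\epsilon$. Choose $\lambda\ge1$ with $\|\lambda e-v\|=\epsilon$, and write $\lambda e=v+\epsilon w_0$. By (1), $\operatorname{unit}(v+\epsilon w)$ is within $\rho$ of $e$ whenever $\|w-w_0\|\le\rho/2$. This spherical cap has probability at least $\kappa\rho^{k-1}$, where $\kappa>0$ depends only on $k$.

Now join the current $v_1$ to the nearer of $\pm e$ by unit vectors $e_0,\dots,e_N$, with consecutive distances at most $\pi/(2N)<\epsilon/3$. For large $t$, step (5) moves $v_1$ by at most $2K\beta_t\le\epsilon/3$. So if $v_1$ is within $\epsilon/3$ of $e_{l-1}$, then after (5) it is within $\epsilon$ of $e_l$. Apply the first paragraph on $R_{t+1},\dots,R_{t+N}$ in turn, with radius $\epsilon/3$ for the first $N-1$ targets and radius $\rho$ for the last. This proves the claim with $\eta_0=(p\kappa)^N(\epsilon/3)^{(k-1)(N-1)}$. ∎

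The second lemma bounds how far an infeasible point can undercut the optimal value.

*Lemma 2:* Under strict feasibility, there is a constant $\Lambda\ge0$ such that $f\ge-\Lambda\nu$ on $\mathbf X_0$.

*Proof:* Let $z\in\mathbf X_0$. We may assume $\nu=\nu(z)>0$. Let $d$ be the shortest vector parallel to the affine hull of $\mathbf X_0$ with $Ad=Az-b$. It exists because $z-\bar x$ is a candidate. It depends linearly on $Az-b$, so $\|d\|\le C\nu$.

Hence, for a small $\delta>0$ independent of $z$, the point $x'=\bar x-\delta d/\nu$ lies in $\mathbf X_0$, and all entries of $Fx'-g$ and eigenvalues of $M(x')$ are at most $-\delta$. Then $(\delta z+\nu x')/(\delta+\nu)$ is feasible, so $\delta f(z)+\nu f(x')\ge0$. Take $\Lambda=\delta^{-1}\max_{\mathbf X_0}f$. ∎

We now observe the algorithm every $N$ iterations. Let $y_j=z_{jN+1}$, which is $\mathcal F_{jN}$-measurable, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{jN}]$. *Block $j$* consists of the $2N$ moves

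$$y_j=z_{jN+1}\to x_{jN+1}\to z_{jN+2}\to\cdots\to x_{jN+N}\to y_{j+1}.$$

Let $m_j$ be their total length, and let $\bar\alpha_j=\alpha_{jN+2}+\dots+\alpha_{jN+N+1}$. For each exponent $s\ge1$, the series $\sum\bar\alpha_j^s$ converges exactly when $\sum\alpha_t^s$ does.

*Proposition 1:* Let $q=(k+3)/2$. There is $\eta>0$ such that, for $jN\ge t_0$ and all $y\in\mathbf X^*$,

$$\|y_{j+1}-y\|^2\le\|y_j-y\|^2-\frac{m_j^2}{4N}-2\bar\alpha_jf(y_j)+C\bar\alpha_j^2, \tag{7}$$

$$\mathbb E_j[m_j^2]\ge\eta\,\nu(y_j)^q. \tag{8}$$

*Proof:* Every move has the form $x'=\Pi_{\mathbf C}[x-\alpha c]$ with $y\in\mathbf C$, where $\alpha=0$ for a constraint projection. The projection inequality $(x-\alpha c-x')^T(y-x')\le0$ rearranges to

$$\|x'-y\|^2\le\|x-y\|^2-\|x'-x\|^2-2\alpha f(x').$$

Sum this over the block. The squared lengths add up to at least $m_j^2/(2N)$, and $f(x')\ge f(y_j)-\|c\|m_j$ for each move. Since $2\bar\alpha_j\|c\|m_j\le m_j^2/(4N)+4N\|c\|^2\bar\alpha_j^2$, we obtain (7).

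For (8), we may assume $\nu=\nu(y_j)>0$. If a row attains this violation, it is selected with probability at least $p$, and then $m_j\ge\nu/K$. This suffices, because $\nu\le K$ and $q\ge2$.

Otherwise $M(y_j)e=\nu e$ for a unit vector $e$. If a unit vector $v$ satisfies $\|v\mp e\|\le\rho=\sqrt{\nu/(4K)}$, then

$$v^TM(y_j)v=\nu-(v\mp e)^T(\nu I-M(y_j))(v\mp e)\ge\nu-2K\rho^2=\nu/2.$$

By Lemma 1, with probability at least $\eta_0\rho^{k-1}$ the point $x_{jN+N}$ satisfies the cut of such a vector. In that case $m_j\ge\nu/(2K)$, which gives (8). ∎

We use the following form of the supermartingale convergence theorem [9]. Suppose $Y_j,Z_j\ge0$ are adapted, and $\mathbb E_j[Y_{j+1}]\le Y_j-Z_j+\zeta_j$ from some fixed index on, with summable constants $\zeta_j\ge0$. Then, almost surely, $Y_j$ converges and $\sum Z_j<\infty$.

*Theorem 1:* Assume compactness and (4).

(a) Almost surely, $dist(x_t,\mathbf X^*)\to0$. In particular, if the solution is unique, then $x_t$ converges to it.

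(b) If also strict feasibility holds and $\sum_t\alpha_t^{1+2/(k+1)}<\infty$, then $x_t$ converges almost surely to a random point of $\mathbf X^*$.

*Proof:* (a) Let $D_j=dist^2(y_j,\mathbf X^*)$ and fix $\delta>0$. On the compact set $\{z\in\mathbf X_0: dist^2(z,\mathbf X^*)\ge\delta\}$, we have $f>0$ wherever $\nu=0$. The open sets $\{2f+L\eta\nu^q>1/L\}$, for $L=1,2,\dots$, therefore cover it. They increase with $L$, so a single $L$ suffices. By (8), the variable $G_j=2f(y_j)+Lm_j^2$ satisfies

$$\mathbb E_j[G_j]\ge1/L\quad\text{whenever }D_j\ge\delta.$$

Take $y=\Pi_{\mathbf X^*}[y_j]$ in (7). This gives

$$m_j^2\le4ND_j+C\bar\alpha_j, \tag{9}$$

so $G_j$ is uniformly bounded. Once $L\bar\alpha_j\le1/(4N)$, it also gives $D_{j+1}\le D_j-\bar\alpha_jG_j+C\bar\alpha_j^2$. Set $V_j=(D_j-\delta)^+$. Then $V_{j+1}^2\le(V_j-\bar\alpha_jG_j+C\bar\alpha_j^2)^2$, and hence

$$\mathbb E_j[V_{j+1}^2]\le V_j^2-\frac2L\bar\alpha_jV_j+C\bar\alpha_j^2.$$

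Almost surely, $V_j$ converges and $\sum\bar\alpha_jV_j<\infty$. Since $\sum\bar\alpha_j=\infty$, the limit is zero. Taking $\delta=1,1/2,1/3,\dots$ shows that $D_j\to0$. Then $m_j\to0$ by (9), which proves (a).

(b) Fix $y\in\mathbf X^*$. By (7), (8) and Lemma 2,

$$\mathbb E_j\|y_{j+1}-y\|^2-\|y_j-y\|^2\le\max_{\nu\ge0}\Big(2\Lambda\bar\alpha_j\nu-\frac{\eta\nu^q}{4N}\Big)+C\bar\alpha_j^2\le C\big(\bar\alpha_j^{q/(q-1)}+\bar\alpha_j^2\big).$$

The right side is summable, because $q/(q-1)=1+2/(k+1)$. So, almost surely, $\|y_j-y\|$ converges for every $y$ in a countable dense subset of $\mathbf X^*$, and therefore for every $y\in\mathbf X^*$. Choose $y$ to be a limit point of $(y_j)$, which lies in $\mathbf X^*$ by (a). Then $y_j\to y$, and $m_j\to0$ gives $x_t\to y$. ∎

The same argument covers the setting intended in [1].

*Corollary 1:* Assume compactness and strict feasibility, and let the rows and cuts be sampled by any rule satisfying (3). If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $x_t$ converges almost surely to a random point of $\mathbf X^*$.

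*Proof:* Take $N=1$. Inequality (7) does not depend on the sampling rule. Since $\nu(z_t)\le K\,dist(z_t,\mathbf X)$ and $H_t(z_t)\le K\|x_t-z_t\|$, condition (3) gives (8) with $q=2$. The proof of Theorem 1 now applies with $q/(q-1)=2$. ∎

## V. A Counterexample

This section shows that the step-size condition in Theorem 1(b) cannot be dropped. Violated cuts are rare, so the iterates linger slightly outside the feasible set. There, the faces of $\mathbf X_0$ push them along the optimal segment, in a direction that alternates with the scale of the violation.

Write $x=(s,u,h)\in\mathbf R^3$. For $j\ge1$, define

$$r_j=4^{-j!},\qquad\ell_j(s,u)=4^{-j}\big(s-r_j(2+(-1)^ju)\big),\qquad\varphi=\max\{0,\sup_j\ell_j\}.$$

The function $\varphi$ is convex, Lipschitz, and nondecreasing in $s$. On $[-1,1]^2$ it is at most $1/4$ and vanishes for $s\le0$. Consider

$$\min_{x\in\mathbf X_0}\ h-s\quad s.t.\quad\begin{bmatrix}s&0\\0&-1\end{bmatrix}\preceq0,\qquad\mathbf X_0=\{|s|\le1,\ |u|\le1,\ \varphi(s,u)\le h\le1\}. \tag{10}$$

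The set $\mathbf X_0$ is compact and convex, and $(-1/2,0,1/2)$ is a strictly feasible interior point. The optimal set is $\{0\}\times[-1,1]\times\{0\}$. Take

$$\alpha_t=t^{-a},\qquad\beta_t=t^{-a'},\qquad1/2<a'<a<3/5,$$

with any $\epsilon\in(0,1)$ and any positive perturbation probability. All hypotheses of [1, Theorem 1] hold.

Let $(\cos\theta_t,\sin\theta_t)$ be the vector used in iteration $t$. Its cut is $s\le\tan^2\theta_t$. We first bound the probability of a deep cut.

*Lemma 3:* For all large $t$ and all $\rho>0$,

$$P(\tan^2\theta_t\le\rho^2)\le C(\rho\log^2t+t^{-1/2}).$$

*Proof:* Each perturbation (6) rotates its vector by an independent angle $\xi=\arg(1+\epsilon e^{\mathrm i\omega})$, with $\omega$ uniform. From $\sin\xi=\epsilon\sin(\omega-\xi)$, its density is

$$\frac{\cos\xi}{\pi\sqrt{\epsilon^2-\sin^2\xi}},\qquad|\xi|<\arcsin\epsilon.$$

This density is in $L^{3/2}$. By Young's convolution inequality, a sum of three such angles has a bounded density with compact support. Its density modulo $\pi/2$ is thus bounded, and adding further independent variables preserves the bound.

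Let $W=3\lceil\log^2t\rceil$, and let $\psi$ be the angle of $v_1$ after iteration $t-W$. Draw independent angles $\xi_0,\xi_1,\dots$ in advance. Use $\xi_1,\xi_2,\dots$ for the subsequent perturbations of $v_1$, and $\xi_0$ for a possible perturbation of $v_2$ in iteration $t$.

In dimension two, step (5) for $v_2$ starts from a vector perpendicular to $v_1$. So, modulo $\pi/2$, the angle $\theta_t$ is within $CW\beta_{t-W}$ of

$$\psi+\xi_1+\dots+\xi_m\quad\text{or}\quad\psi+\xi_0+\xi_1+\dots+\xi_m,$$

where $m\le W$ counts the perturbations of $v_1$ in iterations $t-W+1,\dots,t$. Splitting these iterations into thirds gives $P(m<3)\le3(1-p)^{W/3}$. A union bound over both sums and all $3\le m\le W$ gives

$$P(\tan^2\theta_t\le\rho^2)\le CW(\rho+W\beta_{t-W})+3(1-p)^{W/3}.$$

The claim follows because $a'>1/2$. ∎

*Theorem 2:* For problem (10) with the above parameters, almost surely the coordinate $u$ of $x_t$ equals $1$ infinitely often and $-1$ infinitely often. In particular, $x_t$ does not converge.

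*Proof:* **The dynamics.** Write $z_t=(s_t,u_t,h_t)$. Then $x_t=(\min\{s_t,\tan^2\theta_t\},u_t,h_t)$, which remains in $\mathbf X_0$.

The optimality conditions for the projection onto $\mathbf X_0$ provide a multiplier $\mu_t\ge0$ for the constraint $\varphi\le h$, and a subgradient $(d_t^s,d_t^u)\in\partial\varphi(s_t,u_t)$. The point $z_t$ is obtained by clipping

$$x_{t-1}+(\alpha_t-\mu_td_t^s,\ -\mu_td_t^u,\ \mu_t-\alpha_t)$$

to $[-1,1]^2\times(-\infty,1]$. The case $h_t=1$ is impossible, since it forces $\mu_t=0$ and hence $h_t<h_{t-1}$. Therefore

$$h_t=h_{t-1}-\alpha_t+\mu_t,\qquad\mu_t\le\|z_t-(x_{t-1}-\alpha_tc)\|\le\alpha_t\|c\|\le2\alpha_t. \tag{11}$$

Since $0\le d_t^s\le1/4$, each gradient step adds between $\alpha_t/2$ and $\alpha_t$ to $s$ before clipping. In particular, $s_t\ge0$.

Let $T=32^{j!}$, $I=\{T+1,\dots,2T\}$ and $S=\sum_{t\in I}\alpha_t$. As $j\to\infty$, the sum $S$ is of order $T^{1-a}$, and

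$$r_j=T^{-2/5},\qquad r_{j-1}=T^{-o(1)},\qquad4^{-j}=T^{-o(1)},\qquad Sr_{j+1}\to0.$$

**The violation stays below $r_{j-1}$.** Let $\rho=r_{j-1}/2$ and $W_1=\lfloor T^{1/4}\rfloor$. A vector within $\rho$ of $\pm(1,0)$ has $\tan^2\theta\le\rho$. By Lemma 1, the probability that no such vector is used in the $W_1$ iterations before a given $t\in I$ is at most $(1-\eta_0\rho)^{\lfloor W_1/N\rfloor}=o(1/T)$. If one is used, then $s_t\le\rho+CT^{1/4-a}<r_{j-1}$ for large $j$. Thus, with probability tending to one,

$$s_t<r_{j-1}\quad\text{for all }t\in I. \tag{12}$$

**The violation usually exceeds $4r_j$.** Let $W_2=\lfloor8r_j/\alpha_{2T}\rfloor+1=O(T^{a-2/5})$. The increments of $s$ in $W_2$ gradient steps total more than $4r_j$. So, for $t\in I$, the event $s_t\le4r_j$ requires $\tan^2\theta\le4r_j$ in one of the preceding $W_2$ iterations. By Lemma 3,

$$\max_{t\in I}P(s_t\le4r_j)\le CT^{a-3/5}\log^2T\to0.$$

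Markov's inequality shows that, with probability tending to one,

$$\sum_{t\in I:\ s_t\le4r_j}\alpha_t\le S/4. \tag{13}$$

**The drift along the optimal segment.** Assume (12) and (13), and put $\sigma=(-1)^j$. For $t\in I$, the functions $\ell_1,\dots,\ell_{j-1}$ are negative at $(s_t,u_t)$, so they do not affect $\varphi$ nearby. The slopes of the remaining functions give $-\sigma d_t^u\ge-r_{j+1}$.

If also $s_t>4r_j$, then at $(s_t,u_t)$ we have

$$\ell_j\ge4^{-j}(s_t-3r_j)>4^{-j-1}s_t\ge\max\{0,\sup_{i>j}\ell_i\}.$$

In that case $\varphi=\ell_j$ nearby, and $-\sigma d_t^u=4^{-j}r_j$.

By (11), $S-1\le\sum_{t\in I}\mu_t\le2S$. By (13), the times with $s_t\le4r_j$ contribute at most $S/2$ to this sum. Hence

$$\sum_{t\in I}(-\sigma\mu_td_t^u)\ge4^{-j}r_j(S/2-1)-2Sr_{j+1}=T^{3/5-a-o(1)},$$

which exceeds $2$ for large $j$. If $\sigma u_t<1$ throughout $I$, clipping could only increase $\sigma u_t$. We would then have $\sigma(u_{2T}-u_T)>2$, which is impossible.

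So, with probability tending to one, $u_t=(-1)^j$ for some $t\in I$. By the reverse Fatou lemma, this happens almost surely for infinitely many even $j$ and infinitely many odd $j$. ∎

Together with Corollary 1, Theorem 2 also shows that the algorithm can violate (3).

## VI. Conclusions and Future Work

Over a compact set, the two estimates of Proposition 1 imply that the algorithm of [1] approaches the optimal set for all step sizes allowed there. Under strict feasibility, the iterates converge to a point for $\alpha_t=t^{-a}$ with $(k+1)/(k+3)<a\le1$. For $k=2$ the threshold is $3/5$, and Theorem 2 shows that convergence can fail for every $a\in(1/2,3/5)$.

Two questions are left open. 1. We have not settled the endpoint $a=3/5$, or whether the threshold is sharp for $k>2$. 2. The set $\mathbf X_0$ in (10) has infinitely many faces, and we do not know whether the extra step-size condition is needed when $\mathbf X_0$ is a box or a ball.
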